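# What Label Tests Can Establish under the Composition Property: A Complete Calculus and Lower Bounds for Label Factor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasse, Aussem and Elghazel (2015) showed that, under the Composition property, Markov boundaries and pairwise independence tests identify the irreducible factors of a multi-label problem. Their tests are *label tests*: they have a label on one side and only features in the conditioning set. We determine everything that the outcomes of label tests imply about one another, assuming exact outcomes and no bound on the number of values of a feature. Three rules characterize the possible outcomes. Every pattern that obeys them is realized by an explicit distribution with binary labels and finite-valued features that satisfies Composition. It follows that inference from label tests takes polynomial time.

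The construction also gives a lower bound that is tight on every distribution satisfying Composition. With at most $r$ conditioning features, the finest split that label tests guarantee to be optimal for the subset 0/1 loss merges all irreducible factors containing a label with no Markov blanket of size at most $r$.

## 1. Introduction

A multi-label classifier predicts a set $\mathbf Y$ of $n$ binary labels from a set $\mathbf X$ of $d$ features. Under the subset 0/1 loss, the best prediction is a mode of $p(\mathbf y\mid\mathbf x)$ (Dembczynski et al., 2012). When the labels fall into groups that are independent given $\mathbf X$, this mode can be found one group at a time.

Gasse et al. (2015) identified the finest such groups for distributions satisfying Composition. The groups are the connected components of a graph of pairwise dependences, and each edge can be tested given a Markov blanket of one endpoint. Their procedure, ILF-Compo, finds the blankets by further tests (Peña et al., 2007). Gasse & Aussem (2016) later removed Composition, at the cost of also conditioning on the variables being factorized. These works show that certain tests suffice. They leave open whether smaller conditioning sets, fewer tests or better deductions could establish the same split.

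This is an implication problem for conditional independence, and the general problem is undecidable (Li, 2023). Complete calculi are known for special families, such as marginal statements (Geiger et al., 1991) and statements that all involve the same set of variables (Geiger & Pearl, 1993). The tests of ILF-Compo belong to neither family. For a single label, Cover & Van Campenhout (1977) realized every strict ordering of the feature subsets by Bayes error that respects inclusion. Here we must instead realize exact independences for many binary labels and their pairs, while preserving Composition.

We solve the implication problem for these tests, with exact outcomes and unrestricted feature values, and obtain three results.

1. Three rules describe exactly which outcomes can occur together (Theorem 3.6). Their consequences are decidable in polynomial time (Theorem 3.7). To our knowledge, no completeness theorem was known for this family.
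2. For every distribution satisfying Composition and every bound on the conditioning sets, we find the finest split that the tests justify (Theorem 4.1). We also bound the number of tests from below (Theorem 4.2).
3. Repeated use of the blanket reduction can shrink the conditioning set of a pairwise test from $d-1$ features to none. Justifying this can require $2^{d/2}$ label–feature tests (Theorem 4.3).

The rules have precedents, and our contribution is their completeness. The cyclic rule is of the kind found by Studený (1992), and the rules for one label parallel the cumulative logic with Loop of Kraus et al. (1990). The rule for two labels is the argument of Gasse et al. (2015, Theorem 3.5). Related alternating reductions are used in confounder selection (de Luna et al., 2011; VanderWeele & Shpitser, 2011). Our construction borrows secret sharing (Benaloh & Leichter, 1988), independent products of models (Geiger & Pearl, 1993) and separation in covariance graphs (Kauermann, 1996). Its main new step is the coupling in Lemma 3.3.

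Section 2 fixes the setting. Section 3 proves completeness, and Section 4 derives the lower bounds.

## 2. Preliminaries

Bold capitals denote sets of variables, and $\mathbf ZU$ abbreviates $\mathbf Z\cup\{U\}$. Labels take values in $\{0,1\}$. Features are arbitrary real random variables. A finite-valued feature is regarded as real by numbering its values.

### 2.1. Conditional independence properties

We use the standard properties of Symmetry, Decomposition, Weak Union and Contraction (Pearl, 1988). A distribution satisfies *Composition* if, for all disjoint subsets of $\mathbf X\cup\mathbf Y$,

$$\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C\ \text{ and }\ \mathbf A\perp\!\!\!\perp\mathbf B'\mid\mathbf C\quad\Longrightarrow\quad\mathbf A\perp\!\!\!\perp\mathbf B\cup\mathbf B'\mid\mathbf C.$$

A set $\mathbf M\subseteq\mathbf X$ is a *Markov blanket* of $Y_i$ if $Y_i\perp\!\!\!\perp\mathbf X\setminus\mathbf M\mid\mathbf M$. We allow $\mathbf M=\mathbf X$. A *Markov boundary* is an inclusion-minimal blanket.

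### 2.2. Label factor decomposition

A set $\mathbf A\subseteq\mathbf Y$ is a *label factor* if $\mathbf A\perp\!\!\!\perp\mathbf Y\setminus\mathbf A\mid\mathbf X$. The minimal nonempty label factors are the *irreducible label factors* (ILFs), and they partition $\mathbf Y$. Let $\mathcal G$ be the graph that joins two labels when they are dependent given $\mathbf X$.

**Theorem 2.1** (Gasse et al., 2015, Theorems 3.4 and 3.5). *Suppose $p$ satisfies Composition.*

*(a) The ILFs are the connected components of $\mathcal G$.*

*(b) If $\mathbf M$ is a Markov blanket of $Y_i$, then $Y_i\perp\!\!\!\perp Y_j\mid\mathbf X$ holds if and only if $Y_i\perp\!\!\!\perp Y_j\mid\mathbf M$.*

### 2.3. Label tests

**Definition 2.1.** A *label test* $\langle Y_i,V\mid\mathbf Z\rangle$ is the statement $Y_i\perp\!\!\!\perp V\mid\mathbf Z$, where $\mathbf Z\subseteq\mathbf X$ and $V$ is a variable outside $\mathbf Z\cup\{Y_i\}$. Its *order* is $|\mathbf Z|$. It is a *feature test* if $V$ is a feature, and a *pair test* if $V$ is a label. The two labels of a pair test are unordered.

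A *pattern* is a set of label tests, and $\Pi(p)$ is the pattern of those that hold in $p$. Under Composition, being a label factor and being a Markov blanket are both conjunctions of label tests.

**Definition 2.2.** A *record* is a pair $(\Sigma,\Delta)$ of sets of label tests. A distribution *fits* it if it satisfies Composition, all tests in $\Sigma$ hold, and all tests in $\Delta$ fail. The record is *consistent* if some distribution fits it. A partition of $\mathbf Y$ is *safe* for the record if, in every fitting distribution, predicting a conditional mode of each block separately minimizes the expected subset 0/1 loss.

## 3. Problem analysis

### 3.1. Structure of the test outcomes

Fix a pattern $\Pi$. An *edge* is a pair $\{\mathbf Z,\mathbf ZU\}$ of feature sets with $U\notin\mathbf Z$. It is *$i$-flat* if $\langle Y_i,U\mid\mathbf Z\rangle\in\Pi$. Let $H_i$ be the directed graph on the subsets of $\mathbf X$ with an upward arc $\mathbf Z\to\mathbf ZU$ for every edge, and a downward arc $\mathbf ZU\to\mathbf Z$ for every $i$-flat edge.

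**Definition 3.1.** The pattern $\Pi$ is *closed* if it obeys the following rules, for all distinct features $U,V\notin\mathbf Z$ and distinct labels $Y_i,Y_j$.

- **Square.** If $\{\mathbf Z,\mathbf ZU\}$ and $\{\mathbf Z,\mathbf ZV\}$ are $i$-flat, then so is $\{\mathbf ZV,\mathbf ZVU\}$.
- **Loop.** If $H_i$ has a directed path from $\mathbf ZU$ to $\mathbf Z$, then $\{\mathbf Z,\mathbf ZU\}$ is $i$-flat.
- **Transfer.** If $\{\mathbf Z,\mathbf ZU\}$ is $i$-flat, then $\Pi$ contains both or neither of $\langle Y_i,Y_j\mid\mathbf Z\rangle$ and $\langle Y_i,Y_j\mid\mathbf ZU\rangle$.

**Lemma 3.1.** *If $p$ satisfies Composition, then $\Pi(p)$ is closed.*

*Proof of Lemma 3.1.* Composition and Weak Union give Square and the upward direction of Transfer. Contraction and Decomposition give the downward direction.

For Loop, put $v_i(\mathbf Z)=\mathbb E\big[\mathbb E[Y_i\mid\mathbf Z]^2\big]$. Then

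$$v_i(\mathbf ZU)-v_i(\mathbf Z)=\mathbb E\big[(\mathbb E[Y_i\mid\mathbf ZU]-\mathbb E[Y_i\mid\mathbf Z])^2\big].$$

Since $Y_i$ is binary, this vanishes exactly on $i$-flat edges. Thus $v_i$ never decreases along an arc, and a path from $\mathbf ZU$ to $\mathbf Z$ forces equality. □

For a closed pattern, we call the strongly connected components of $H_i$ the *$i$-classes*. By Loop, an edge is $i$-flat exactly when its ends share an $i$-class. In $\Pi(p)$, the $i$-class of $\mathbf X$ consists of the sets with $v_i(\mathbf Z)=v_i(\mathbf X)$, which are the Markov blankets of $Y_i$.

For two families of feature sets, write $\mathcal C\lhd\mathcal C'$ if some member of $\mathcal C$ is contained in some member of $\mathcal C'$.

**Lemma 3.2.** *Let $\Pi$ be closed, let $\mathcal C$ be an $i$-class, and let $\mathcal C'$ be a $j$-class.*

*(a) If $\mathbf A\subseteq\mathbf Z\subseteq\mathbf B$ and $\mathbf A,\mathbf B\in\mathcal C$, then $\mathbf Z\in\mathcal C$.*

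*(b) Some member of $\mathcal C$, called its top, contains all the others.*

*(c) If $\mathcal C\lhd\mathcal C'$ and $\mathcal C'\lhd\mathcal C$, then $\mathcal C$ and $\mathcal C'$ have a common member.*

*Proof of Lemma 3.2.* Part (a) holds because upward arcs lead from $\mathbf A$ through $\mathbf Z$ to $\mathbf B$.

For (b), let $\mathbf T$ be a maximal member, and suppose another member is not contained in it. The class is connected by $i$-flat edges, so it has an $i$-flat edge $\{\mathbf Z,\mathbf ZU\}$ with $\mathbf Z\subseteq\mathbf T$ and $U\notin\mathbf T$. Choose one with $\mathbf Z$ maximal. Maximality of $\mathbf T$ gives $\mathbf Z\ne\mathbf T$, so take $V\in\mathbf T\setminus\mathbf Z$. By (a), $\{\mathbf Z,\mathbf ZV\}$ is $i$-flat. Square then makes $\{\mathbf ZV,\mathbf ZVU\}$ $i$-flat, contradicting the choice of $\mathbf Z$.

For (c), let $\mathbf T,\mathbf T'$ be the two tops. The set $\mathbf T\cap\mathbf T'$ contains a member of each class and lies inside both tops. By (a), it belongs to both classes. □

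### 3.2. Realization of closed patterns

Throughout this subsection, $\Pi$ is closed. We first model one label, then couple two labels, and finally assemble all of them.

**One label.** Number the $i$-classes $\mathcal C_0,\dots,\mathcal C_m$ so that no arc of $H_i$ decreases the index. Then $\emptyset\in\mathcal C_0$. Let $s(\mathbf Z)$ be the index of the class of $\mathbf Z$.

A *copy* of the label is a random state $(\theta,\xi)\in\{1,\dots,m+1\}\times\{-1,1\}$. We think of $\theta$ as the time at which the sign $\xi$ is revealed. The copy emits the *signals*

$$\alpha_s=\xi\,\mathbf 1[\theta\le s],\qquad 0\le s\le m.$$

The signal $\alpha_s$ is *visible* to $\mathbf Z$ if $\mathbf Z$ contains a member of $\mathcal C_s$. The last signal visible to $\mathbf Z$ is $\alpha_{s(\mathbf Z)}$. Either it reveals $\xi$, or all visible signals are zero. If the state is uniform, the conditional mean of $\xi$ given the visible signals is therefore $\alpha_{s(\mathbf Z)}$.

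**Two labels.** Use primes for the same objects attached to a second label $Y_j$. Put $c(\mathbf Z)=0$ if $\langle Y_i,Y_j\mid\mathbf Z\rangle\in\Pi$, and $c(\mathbf Z)=1$ otherwise. By Transfer, $c$ is constant on every $i$-class and every $j$-class.

**Lemma 3.3.** *There are $\varepsilon>0$ and a strictly positive law $q$ of $(\theta,\xi,\theta',\xi')$ with the following property. For any $\mathbf Z$, let $s=s(\mathbf Z)$ and $t=s'(\mathbf Z)$, and let $O$ list the signals of both copies that are visible to $\mathbf Z$. Then*

$$\mathbb E[\xi\mid O]=\alpha_s,\qquad \mathbb E[\xi'\mid O]=\alpha'_t,\qquad \operatorname{Cov}(\xi,\xi'\mid O)=\varepsilon\,c(\mathbf Z)\,\frac{\mathbf 1[\alpha_s=\alpha'_t=0]}{q(\alpha_s=\alpha'_t=0)}.\tag{1}$$

*Proof of Lemma 3.3.* Write $*$ for the last index, $m+1$ or $m'+1$. With $\delta$ denoting a point mass, define signed measures on the states of the first copy by

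$$\nu_k=\delta_{(k,1)}-\delta_{(k+1,1)}\quad(1\le k\le m),\qquad \nu_*=\tfrac12\big(\delta_{(m+1,1)}-\delta_{(m+1,-1)}\big).$$

Each has total mass zero. The two states in $\nu_k$ differ in no signal except $\alpha_k$, and the two states in $\nu_*$ have the same signals. Hence, for any function $\phi$ of the signals of this copy that are visible to $\mathbf Z$,

$$\nu_k(\phi)=0\quad\text{unless }k\le m\text{ and }\alpha_k\text{ is visible to }\mathbf Z.\tag{2}$$

For $0\le s\le m$, put $e_s=\xi\,\mathbf 1[\theta>s]$. Direct evaluation gives

$$\nu_k(e_s)=\mathbf 1[k=*]-\mathbf 1[k=s].\tag{3}$$

Define $\nu'_l$ and $e'_t$ in the same way.

Let $c_0=c(\emptyset)$. For $0\le k\le m$ and $0\le l\le m'$, set

$$b(*,*)=c_0,\qquad b(k,*)=c_0-c(\mathcal C_k),\qquad b(*,l)=c_0-c(\mathcal C'_l),$$

$$b(k,l)=\begin{cases}b(k,*)&\text{if }\mathcal C_k\lhd\mathcal C'_l,\\ b(*,l)&\text{if }\mathcal C'_l\lhd\mathcal C_k,\\ 0&\text{otherwise.}\end{cases}$$

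If the first two cases both apply, the classes meet by Lemma 3.2(c), so the two values agree. Because $\emptyset$ lies in $\mathcal C_0$ and $\mathcal C'_0$, the row and column of $b$ with index $0$ vanish.

Now take

$$q=\text{uniform}+\varepsilon\sum_{k=1}^{m+1}\sum_{l=1}^{m'+1}b(k,l)\,\nu_k\otimes\nu'_l.$$

For small $\varepsilon>0$, this is a strictly positive probability law.

Fix $\mathbf Z$, and let $\phi$ be a function of the visible signals of the second copy. By (3),

$$\mathbb E_q[e_s\phi]=\varepsilon\sum_l\big(b(*,l)-b(s,l)\big)\nu'_l(\phi).$$

By (2), only indices of visible signals contribute. For such an index, $\mathcal C'_l\lhd\mathcal C_s$, so $b(s,l)=b(*,l)$. Thus $\mathbb E_q[e_s\phi]=0$.

On the event $\theta>s$, all visible signals of the first copy vanish, so this identity gives $\mathbb E[\xi\mid O]=0=\alpha_s$ there. On the complement, $\xi=\alpha_s$. This proves the first formula of (1), and the second is symmetric.

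If $\alpha_s$ or $\alpha'_t$ is nonzero, one sign is known and the covariance is zero. The remaining event is a single value of $O$, at which both means vanish. Since $\mathbf Z$ belongs to both $\mathcal C_s$ and $\mathcal C'_t$, each of $b(s,*)$, $b(*,t)$ and $b(s,t)$ equals $c_0-c(\mathbf Z)$. By (3),

$$\mathbb E_q[e_se'_t]=\varepsilon\big(b(*,*)-b(s,*)-b(*,t)+b(s,t)\big)=\varepsilon\,c(\mathbf Z).$$

Dividing by the probability of that event gives the third formula. □

**All labels.** We define a distribution $p_\Pi$ in four steps.

1. Draw independent *components*. For each label, there is a component consisting of one uniform copy. For each pair of labels, there is a component consisting of two copies coupled by Lemma 3.3.
2. Set $Y_i=1$ exactly when all copies of $Y_i$ have sign $+1$.
3. For each copy, each $s\ge1$ and each $\mathbf M\in\mathcal C_s$, draw $|\mathbf M|$ residues modulo $3$ uniformly subject to having sum $\alpha_s$. Use fresh randomness each time, and give one residue to each feature of $\mathbf M$.
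4. Give each pair of features a common independent fair bit.

The value of a feature is the finite list of everything it receives.

Any proper subset of the residues of one draw in step 3 is uniform, whatever the signal. So the value of $\mathbf Z$ determines the signals visible to $\mathbf Z$, and its likelihood depends on the states only through those signals. Conditioning the states on $\mathbf Z$ is therefore the same as conditioning on the visible signals. In particular, the components remain independent given $\mathbf Z$, and (1) applies to each pair component.

For $\mathbf Z\subseteq\mathbf X$, define a graph $\Gamma_{\mathbf Z}$ on $\mathbf Y\cup(\mathbf X\setminus\mathbf Z)$. Any two features are adjacent. A label $Y_i$ is adjacent to $V$ exactly when $\langle Y_i,V\mid\mathbf Z\rangle\notin\Pi$.

**Lemma 3.4.** *If $\mathbf A,\mathbf B$ are disjoint vertex sets of $\Gamma_{\mathbf Z}$ and no vertex of $\mathbf A$ is adjacent to a vertex of $\mathbf B$, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z$ in $p_\Pi$.*

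*Proof of Lemma 3.4.* At most one of the sets contains features, so assume $\mathbf A\subseteq\mathbf Y$, and let $\mathbf W=\mathbf B\cap\mathbf X$. For $Y_i\in\mathbf A$, each edge $\{\mathbf Z,\mathbf ZU\}$ with $U\in\mathbf W$ is $i$-flat. By Lemma 3.2(a) and (b), $\mathbf Z$ and $\mathbf Z\cup\mathbf W$ lie in the same $i$-class.

Let $\xi_{\mathbf A}$ and $\xi_{\mathbf B}$ collect the signs of all copies of the labels in the two sets. The law of two signs is determined by their means and covariance. Component by component, $\xi_{\mathbf A}$ therefore has the same law given $\mathbf Z\cup\mathbf W$ as given $\mathbf Z$. Hence $\xi_{\mathbf A}\perp\!\!\!\perp\mathbf W\mid\mathbf Z$.

A component with one label in each set has $c(\mathbf Z\cup\mathbf W)=c(\mathbf Z)=0$. Hence $\xi_{\mathbf A}\perp\!\!\!\perp\xi_{\mathbf B}\mid\mathbf Z\cup\mathbf W$. Contraction finishes the proof, since the labels are functions of their signs. □

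**Lemma 3.5.** *Let $V,V'$ be distinct vertices of $\Gamma_{\mathbf Z}$, and let $\mathbf S\subseteq\mathbf Y\setminus\{V,V'\}$. If some path from $V$ to $V'$ has all its interior vertices in $\mathbf S$, then $V$ and $V'$ are dependent given $\mathbf Z\cup\mathbf S$ in $p_\Pi$.*

*Proof of Lemma 3.5.* If both are features, they share a fair bit independent of $\mathbf Z\cup\mathbf S$, and the claim follows. Otherwise assume that $V'$ is a label. Take a shortest such path $V=V_0,\dots,V_k=V'$, which has no chords. Condition on a value $\mathbf z$ of positive probability at which all visible signals vanish. Every combination of signs is still possible.

We attach two dependent bits $(R_{l-1},L_l)$ to step $l$ of the path.

- If the step joins two labels, take the indicators of sign $+1$ for their respective copies in their pair component. These are dependent by (1).
- If $l=1$ and $V_0$ is a feature, use the one-copy component of $V_1$. Put $L_1=\mathbf 1[\xi=1]$ and $R_0=\mathbf 1[\alpha_{s(\mathbf ZV_0)}=1]$. Given $\mathbf z$, the bit $R_0$ is a function of $V_0$. It equals $1$ with positive probability because $s(\mathbf ZV_0)>s(\mathbf Z)$. Since $R_0\le L_1$ and $L_1$ is fair, the bits are dependent.

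The $2\times2$ probability table $Q_l$ of each pair is thus nonsingular.

Condition further on all labels of $\mathbf S$ outside the path being $1$. This event has positive probability, keeps the components independent, and involves none of the components just used.

For a label $V_l$ on the path, let $E_l$ indicate that all its unused copies have sign $+1$. Let $w_l>0$ be the probability that $E_l=1$. Two nonconsecutive labels of the path have independent signs in their pair component, since there are no chords. Hence the bits $E_l$ and the pairs $(R_{l-1},L_l)$ are mutually independent.

For $0<l<k$, we have $V_l=L_lR_lE_l$. The table of $(R_0,L_k)$ restricted to the event $V_1=\dots=V_{k-1}=0$ is therefore

$$Q_1K_1Q_2\cdots K_{k-1}Q_k,\qquad K_l=\begin{pmatrix}1&1\\1&1-w_l\end{pmatrix}.$$

Its determinant is nonzero. So the event has positive probability, and $R_0$ and $L_k$ are correlated given it. We have now fixed a value of all of $\mathbf Z\cup\mathbf S$.

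Finally, $V_k=L_kE_k$, and either $V_0=R_0E_0$ or $R_0$ is a function of $V_0$. Multiplying by the independent bits $E_k$ and $E_0$ scales the covariance by positive factors. Thus $V_0$ and $V_k$ are dependent. □

**Theorem 3.6.** *A pattern equals $\Pi(p)$ for some distribution $p$ satisfying Composition if and only if it is closed. In that case, $p_\Pi$ is such a distribution, and its features are finite-valued.*

*Moreover, for disjoint $\mathbf A,\mathbf B,\mathbf Z,\mathbf S$ with $\mathbf Z\subseteq\mathbf X$ and $\mathbf S\subseteq\mathbf Y$, the distribution $p_\Pi$ satisfies*

$$\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z\cup\mathbf S\iff\Gamma_{\mathbf Z}\text{ has no path from }\mathbf A\text{ to }\mathbf B\text{ with interior in }\mathbf S.\tag{4}$$

*Proof of Theorem 3.6.* Necessity is Lemma 3.1. The forward implication of (4) follows from Lemma 3.5 and Decomposition.

For the reverse implication, add to $\mathbf A$ the vertices of $\mathbf S$ reachable from it through $\mathbf S$, and add the rest of $\mathbf S$ to $\mathbf B$. Lemma 3.4 applies to the enlarged sets. Weak Union then moves $\mathbf S$ into the conditioning set.

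The right side of (4) holds for $\mathbf B\cup\mathbf B'$ whenever it holds for $\mathbf B$ and for $\mathbf B'$. So $p_\Pi$ satisfies Composition. Taking $\mathbf S=\emptyset$ gives $\Pi(p_\Pi)=\Pi$. □

### 3.3. Inference from a record

An intersection of closed patterns is closed, so every set $\Sigma$ of label tests has a smallest closed superset $\overline\Sigma$. Write $\mathbf Z\approx_{ij}\mathbf Z'$ if the two sets are joined by a path whose edges are each $i$-flat or $j$-flat in $\overline\Sigma$.

The closure can be exponentially large, but it has a short description. A *group* $g$ is a nonempty set of feature tests of one label. Its *bases* are their conditioning sets, and $\mathbf T_g$ is the set of all features that they mention. It represents the family

$$[g]=\{\mathbf Z:\ \mathbf A\subseteq\mathbf Z\subseteq\mathbf T_g\text{ for some base }\mathbf A\text{ of }g\}.$$

> **Algorithm 1** Classes of a label
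>
> **Input:** a set $\Sigma$ of label tests and a label $Y_i$.
>
> 1. Put each feature test of $Y_i$ in $\Sigma$ into its own group.
> 2. For distinct groups, draw $g\to g'$ if a base of $g$ is contained in $\mathbf T_{g'}$.
> 3. If there is a directed cycle, merge its groups and return to step 2.
> 4. Output the groups.

**Theorem 3.7.** *Let $(\Sigma,\Delta)$ be a record.*

*(a) It is consistent if and only if $\Delta\cap\overline\Sigma=\emptyset$. In that case, the label tests that hold in every fitting distribution are exactly those of $\overline\Sigma$.*

*(b) The $i$-classes of $\overline\Sigma$ with more than one member are the families $[g]$ given by Algorithm 1.*

*(c) A pair test $\langle Y_i,Y_j\mid\mathbf Z\rangle$ belongs to $\overline\Sigma$ if and only if $\Sigma$ contains some $\langle Y_i,Y_j\mid\mathbf Z'\rangle$ with $\mathbf Z'\approx_{ij}\mathbf Z$.*

*Membership in $\overline\Sigma$ is decidable in time polynomial in $n$, $d$ and $|\Sigma|$.*

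*Proof of Theorem 3.7.* Every fitting distribution satisfies $\overline\Sigma$ by Lemma 3.1, while $p_{\overline\Sigma}$ satisfies no other label test. This proves (a).

For (b), each family initially lies in one $i$-class of $\overline\Sigma$. The families on a directed cycle lie in the same class, so merging preserves this property by Lemma 3.2(a) and (b).

At termination the families are disjoint, since a common member would create a cycle of length two. Declare an edge $i$-flat when it lies within a family. This includes all feature tests of $Y_i$ in $\Sigma$, and Square holds by disjointness and the definition of $[g]$.

To check Loop, consider a directed cycle of feature sets. If two successive downward arcs lie in $[g]$ and $[g']$, the upward run between them shows that $g=g'$ or $g\to g'$. The groups form no cycle, so all downward arcs lie in one family. The upward runs lie between members of that family and hence inside it. Thus every edge of the cycle is $i$-flat.

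These feature tests, taken for all labels and together with all pair tests, form a closed pattern containing $\Sigma$. So $\overline\Sigma$ has no further feature tests, which proves (b).

The pair tests in (c) are forced by Transfer. Together with the feature tests of $\overline\Sigma$, they form a closed pattern. This proves (c).

Algorithm 1 performs at most $|\Sigma|$ merges. A family $[g]$ of $Y_i$ meets a family $[g']$ of $Y_j$ exactly when $\mathbf T_g\cap\mathbf T_{g'}$ belongs to both. Deciding $\approx_{ij}$ is therefore a connectivity problem on at most $|\Sigma|$ groups. □

**Example.** With three features, let $\Sigma$ consist of $\langle Y_1,X_2\mid X_1\rangle$, $\langle Y_1,X_3\mid X_2\rangle$ and $\langle Y_1,X_1\mid X_3\rangle$. The three groups form a cycle and merge. So each single feature is a Markov blanket of $Y_1$.

We next show that, if Bayes optimality must be guaranteed, a record justifies only the splits given by its closure.

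**Theorem 3.8.** *A partition is safe for a consistent record $(\Sigma,\Delta)$ if and only if $\langle Y_i,Y_j\mid\mathbf X\rangle\in\overline\Sigma$ for all $Y_i,Y_j$ in different blocks. In particular, there is a unique finest safe partition, and it can be computed in polynomial time.*

*Proof of Theorem 3.8.* If the condition holds, Composition makes every block a label factor. The conditional distribution is then a product over the blocks, so the partition is safe.

Suppose the condition fails for $Y_i,Y_j$. Start from $p_{\overline\Sigma}$ and pass each label $Y_h$ through an independent binary channel, obtaining $\tilde Y_h$. The channels have parameters in $[0,1]^{2n}$. Lemma 3.4 holds for all parameter values. Each of the finitely many dependences in Lemma 3.5 is witnessed by a minor of a probability table. That minor is a polynomial in the parameters and is nonzero for the identity channels. Hence (4) holds on a dense set of parameters, and all the resulting distributions fit the record.

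Fix a value $\mathbf x$ of positive probability at which all signals vanish. By (1) and the independence of the components, $\gamma=\operatorname{Cov}(Y_i,Y_j\mid\mathbf x)>0$. Put $\pi_h=p_{\overline\Sigma}(Y_h=1\mid\mathbf x)$. For small $\eta>0$, choose

$$P(\tilde Y_i=1\mid Y_i)=\tfrac12+\eta+\tfrac14(Y_i-\pi_i),\qquad P(\tilde Y_j=1\mid Y_j)=\tfrac12-\eta+\tfrac14(Y_j-\pi_j),$$

and let all other channels output $0$.

At $\mathbf x$, the block modes are unique and predict $(\tilde Y_i,\tilde Y_j)=(1,0)$. This outcome has probability $(\frac12+\eta)^2-\gamma/16$. The outcome $(1,1)$ has probability $\frac14-\eta^2+\gamma/16$, which is larger for small $\eta$. These strict inequalities persist at nearby parameters in the dense set, so the partition is not safe.

The finest safe partition thus consists of the components of the graph joining $Y_i,Y_j$ when $\langle Y_i,Y_j\mid\mathbf X\rangle\notin\overline\Sigma$. Theorem 3.7 computes this graph. □

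## 4. Lower bounds

### 4.1. Size of the conditioning sets

Fix a distribution $p$ satisfying Composition and an integer $r\ge0$. Call a label *heavy* if all its Markov blankets have more than $r$ features. Let $\mathcal G_r$ be obtained from $\mathcal G$ by deleting the edges between two heavy labels.

**Theorem 4.1.** *Let $p$ satisfy Composition, and record the outcomes in $p$ of all label tests of order at most $r$.*

*(a) The finest safe partition is obtained from the ILFs of $p$ by merging all those that contain a heavy label.*

*(b) All fitting distributions have the same ILFs if and only if the heavy labels, if any, lie in one component of $\mathcal G_r$.*

*Proof of Theorem 4.1.* By Composition, $\mathbf M$ is a blanket of $Y_i$ exactly when $\langle Y_i,U\mid\mathbf M\rangle$ holds for every feature $U\notin\mathbf M$. The record therefore determines all blankets of size at most $r$, and hence the heavy labels. By Theorem 2.1(b), it also determines $\mathcal G_r$. The graph of any fitting distribution thus lies between $\mathcal G_r$ and the graph $\mathcal G_r^+$ obtained by joining all heavy labels to one another. We show that both extremes occur.

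We may assume that a heavy label exists, so $r<d$. Let $\Sigma$ be the set of recorded tests that hold. Then $\overline\Sigma\subseteq\Pi(p)$.

If $Y_i$ is heavy, the $i$-class of $\mathbf X$ in $\overline\Sigma$ is $\{\mathbf X\}$. Otherwise, by Theorem 3.7(b), that class would contain a base. This base would be a blanket of $Y_i$ in $p$ with at most $r$ features.

For two heavy labels $Y_i,Y_j$, the set $\mathbf X$ is therefore alone in its $\approx_{ij}$ class. Since $r<d$, Theorem 3.7(c) gives $\langle Y_i,Y_j\mid\mathbf X\rangle\notin\overline\Sigma$. Adding these tests for all pairs of heavy labels leaves the pattern closed. Call the enlarged pattern $\Pi_0$.

Both $p_{\overline\Sigma}$ and $p_{\Pi_0}$ fit the record. Their graphs are $\mathcal G_r^+$ and $\mathcal G_r$, respectively. Part (a) now follows from Theorem 3.8, and part (b) from Theorem 2.1(a). □

Let $\mu_i$ be the size of a smallest Markov boundary of $Y_i$. By part (a), the least order at which label tests make the ILF partition safe is exactly

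$$\max\big\{\min(\mu_i,\mu_j):\ Y_i,Y_j\text{ lie in different ILFs}\big\},$$

with value $0$ if there is one ILF. Theorem 2.1(b) attains this order when it is applied to the smaller of two minimum boundaries. Thus there is no distribution satisfying Composition on which label tests of lower order justify the split.

Computing a boundary for *every* label, as ILF-Compo does, can nevertheless be far from optimal.

**Example.** Take three labels, and let $\Pi$ contain all feature tests of $Y_2$ and nothing else. This pattern is closed. In $p_\Pi$, we have $\mu_1=\mu_3=d$ and $\mu_2=0$, and $\mathcal G$ is complete. The labels $Y_1$ and $Y_3$ are connected through $Y_2$ in $\mathcal G_0$. So tests of order $0$ determine the ILFs, although two boundaries contain all the features.

### 4.2. Number of tests

**Theorem 4.2.** *Suppose that a consistent record contains only tests of order at most $r<d$, and that a partition with block sizes $k_1\ge\dots\ge k_L$ is safe for it. Then the record contains at least $\sum_{a<b}k_ak_b$ pair tests and at least $(n-k_1)(d-r)$ feature tests.*

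*Proof of Theorem 4.2.* Let $Y_i,Y_j$ lie in different blocks. By Theorems 3.7(c) and 3.8, $\Sigma$ contains a test $\langle Y_i,Y_j\mid\mathbf Z\rangle$ with $\mathbf Z\approx_{ij}\mathbf X$. This gives the first bound.

Since $\mathbf Z\ne\mathbf X$, the class of $\mathbf X$ has more than one member for $Y_i$ or for $Y_j$. The labels for which that class is a singleton therefore all lie in one block. For each remaining label $Y_i$, the class contains a base $\mathbf A$ with $|\mathbf A|\le r$.

Let $\mathbf W$ be the set of features $U$ that occur in some test $\langle Y_i,U\mid\cdot\,\rangle\in\Sigma$. Declaring $i$-flat exactly the edges that add a feature of $\mathbf W$ satisfies Square and Loop. So $\overline\Sigma$ has no $i$-flat edge that adds any other feature. Since $i$-flat edges connect $\mathbf A$ to $\mathbf X$, we get $\mathbf X\setminus\mathbf A\subseteq\mathbf W$. Thus at least $n-k_1$ labels have at least $d-r$ feature tests each. □

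Both counts are attained when the ILFs are singletons and at most one label is heavy. It suffices to verify a blanket of size $r$ for $n-1$ labels, and then apply Theorem 2.1(b) once to each pair.

### 4.3. The conditioning set of a pair test

Theorem 4.1 concerns the largest order among all tests. The order of the pair test alone can sometimes be reduced further. The next theorem gives the strongest possible form of Theorem 2.1(b) based on feature tests.

**Theorem 4.3.** *(a) Let $\Sigma$ be a set of feature tests. The tests $\langle Y_i,Y_j\mid\mathbf Z\rangle$ and $\langle Y_i,Y_j\mid\mathbf X\rangle$ agree in every distribution satisfying Composition and $\Sigma$ if and only if $\mathbf Z\approx_{ij}\mathbf X$. Otherwise, all four combinations of outcomes occur.*

*(b) For every odd $d\ge3$, some two-label distribution satisfying Composition has the following properties. Every Markov boundary of either label has at least $d-1$ features. The feature tests that hold in it force $\langle Y_1,Y_2\mid\emptyset\rangle$ and $\langle Y_1,Y_2\mid\mathbf X\rangle$ to agree, in the sense of (a). No set of fewer than $2^{d/2}$ of these tests does so.*

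*Proof of Theorem 4.3.* For (a), Transfer forces agreement within each $\approx_{ij}$ class. Conversely, adding to $\overline\Sigma$ the pair tests of $Y_i,Y_j$ on any union of these classes gives a closed pattern. Theorem 3.6 realizes it.

For (b), write $d=2\ell+1$ and $N=2^\ell$. Name the features $U_*$ and $U_{k,0},U_{k,1}$ for $1\le k\le\ell$. List $\{0,1\}^\ell$ as $u_1,\dots,u_N$ so that consecutive words differ in one position. Put

$$\mathbf A_t=\{U_{k,u_t(k)}:1\le k\le\ell\},\qquad \mathbf B_t=\mathbf A_t\cup\mathbf A_{t+1}\quad(t<N),\qquad \mathbf B_N=\mathbf A_NU_*.$$

Consider a path of feature sets that rises from $\emptyset$ to $\mathbf A_1$, follows $\mathbf A_1,\mathbf B_1,\mathbf A_2,\dots,\mathbf A_N,\mathbf B_N$, and rises to $\mathbf X$. It is simple and has $2N+2\ell-1>2^{d/2}$ edges. Make its edges alternately $1$-flat and $2$-flat, and include no other test.

Transfer holds because there are no pair tests. Square holds because the flat edges of each label form a matching.

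If Loop failed, some $H_i$ would have a simple directed cycle of length at least four. Such a cycle has equally many upward and downward arcs, and no two downward arcs are consecutive. So it alternates between sets of two adjacent sizes, and all its vertices lie on our path. It uses at least two flat edges, so the sizes must be $\ell$ and $\ell+1$. But the only inclusions between our sets of these sizes are $\mathbf A_t\subset\mathbf B_t$ and $\mathbf A_{t+1}\subset\mathbf B_t$, and these form no cycle.

The pattern is therefore closed, and Theorem 3.6 realizes it. For each label, the class of $\mathbf X$ is a single set or a single flat edge, so every blanket has at least $d-1$ features. The path gives $\emptyset\approx_{12}\mathbf X$. Every subset of its tests is closed by the same argument, and omitting any one of them disconnects $\emptyset$ from $\mathbf X$. Part (a) finishes the proof. □

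Suppose $\Sigma$ only states that certain sets are Markov blankets. Algorithm 1 then merges all tests of each label into one group with top $\mathbf X$. By part (a), a proper subset $\mathbf Z$ can replace $\mathbf X$ exactly when it contains a recorded blanket of $Y_i$ or $Y_j$. With this information alone, Theorem 2.1(b) cannot be improved.

## 5. Discussion & Conclusion

Under Composition, Square, Loop and Transfer account for every logical relation among label tests. They show that the blanket reduction of Gasse et al. (2015), applied to minimum boundaries, justifies the ILF split with the least possible test order on every such distribution. Further feature tests can reduce the order of a pair test, exactly to the extent given by Theorem 4.3.

These results concern exact yes-or-no outcomes and do not give sample sizes. The realizing distributions have large feature alphabets and are in general not strictly positive. Assuming binary features or strict positivity may permit further deductions.

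Tests between two features, and tests that condition on labels, can also help on particular distributions. They do not help in the worst case. By (4), the two distributions built in the proof of Theorem 4.1 agree on every independence statement with at most $r$ conditioning features, however many labels are conditioned on.
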